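# A Bode Integral for Reset Control Systems with Quadratically Certified Scaled Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter bounds how far resets can move the frequency response of a system away from that of its base linear system. We consider a scalar channel, in open or closed loop, whose scaled graph is confined to a disk by a quadratic storage function. Resets rescale selected states, under a condition on the jump sets that covers the usual zero-crossing and sign laws. With at most one reset per half-period, the displacement of the response, measured relative to the disk and integrated over logarithmic frequency, is at most 2 for each state that is reset to zero. The constant is sharp. Conversely, zero-crossing resets with shaping filters approximate every continuous displacement inside the disk on a compact band of positive frequencies, with arbitrarily small harmonics. The amount of resetting used is optimal up to an explicit factor. It is exactly optimal for zero-phase and time-advance targets when the base linear response is zero.

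## I. Introduction

Reset control is used to escape the constraints that Bode's integral relations [1], [2] impose on linear time-invariant (LTI) feedback. Clegg's integrator [3] has about 52° less phase lag than a linear integrator, and reset controllers provably beat certain LTI overshoot bounds [4], [5]. A basic question is therefore what takes the place of Bode's relations once resets are allowed.

Frequency-domain work has concentrated on computing and tuning the response of given architectures. Formulas are available for the describing function [6] and the higher harmonics [7], and the steady state can be split into a base linear part and a part caused by the jumps [8]. These tools have led to elements with constant gain and phase lead [9], to experimental evidence of relief from the waterbed effect [10], and to shaping filters that confine the nonlinearity to a band [11]. They do not say how much any architecture could gain.

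A second line of work studies what a reset system inherits from its base linear system (BLS). Passivity is inherited under full resets [12]. De Groot, Heemels and van den Eijnden [13] extended this to scaled graphs (SGs) [14]: when the resets do not increase the storage functions of the BLS, the SG stays in the filled SG of the BLS. This confines the response to a region, but does not restrict how it moves through that region as the frequency varies.

We show that the storage function also restricts this motion, and we make three contributions. First, Theorem 1 gives an integral constraint that holds for all LTI dynamics surrounding the reset states, including loops that reset on the feedback error. It yields reset versions of the phase-area and Poisson integrals. To our knowledge, it is the first Bode-type limitation for reset systems of arbitrary order. Second, Theorem 2 is a constructive converse, in which the number of reset states does not depend on the required accuracy. Third, Theorem 3 determines the least amount of resetting that a given response needs, up to an explicit factor in general and exactly for a class of noncausal targets. All results concern scalar channels, sinusoidal inputs and quadratic storage functions.

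The proofs borrow from network theory. The sum rule behind Theorem 1 is a state-space form of Bode's resistance integral [1]. The converse uses a Darlington embedding [15], sets gain and phase along separate paths as in [11], [16], and cancels an unwanted term between two switched paths in the manner of [17].

## II. Background and preliminaries

Complex conjugates are written $\bar z$, conjugate transposes $X^*$, and Euclidean norms $|\cdot|$.

### A. Signals and systems

For a signal $g$, let
$$\|g\|_{\rm av}^2=\limsup_{T\to\infty}\frac2T\int_0^T|g|^2dt .$$
For a sinusoid $u=\operatorname{Re}(Ue^{j\omega t})$ this gives $\|u\|_{\rm av}=|U|$. For $c\in\mathbb C$ we write $c\cdot u=\operatorname{Re}(cUe^{j\omega t})$.

A transfer function is *stable* if it is real rational, proper, and has all its poles in the open left half-plane. We use two standard facts [15].

- *Spectral factorization.* A bounded, positive, even rational function of $\omega$ equals $|H(j\omega)|^2$ for a stable $H$. If the function is bounded away from zero, $H$ can be chosen with $1/H$ stable.
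- *Strict bounded real lemma.* Any realization with a Hurwitz state matrix and $H_\infty$ norm below one has a positive definite quadratic form $V$ with $\dot V\le|u|^2-|y|^2-\nu V$ for some $\nu>0$.

### B. Scaled graphs and displacement in a disk

The hard SG of a system collects the points $(\|y\|/\|u\|)e^{\pm j\angle(u,y)}$ over its trajectories from rest, with norms and angles taken in $\mathcal L_2[0,T]$ and $u\ne0$. It lies in the disk with real center $c$ and radius $\gamma$ exactly when the map from $u$ to $(y-cu)/\gamma$ has gain at most one. We therefore normalize to the unit disk.

For points $F,G$ of the closed unit disk, define
$$\varphi(F,G)=\inf\{\sigma\ge0:\ |(1+\sigma)F-G|\le\sigma\}.\tag{1}$$
If the ray from $G$ through $F$ leaves the disk at $E$, then $\varphi=|F-G|/|E-F|$. Thus $\varphi$ is the distance travelled divided by the distance that remains, and $\ln(1+\varphi)$ is the Funk distance. In particular, $|F-G|\le2\varphi(F,G)$. We also use the pseudo-hyperbolic distance
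$$\rho(F,G)=\frac{|F-G|}{|1-\bar GF|}.$$

## III. An integral constraint for reset systems

### A. Reset systems

We consider systems with scalar input and output,
$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x^+=R_ix\ \text{ at }t\in\mathcal T_i,\tag{2}$$
with finitely many groups $i$ of reset states. Here $R_i=I-(1-\alpha_i)E_i$, where $E_i$ is a coordinate projection of rank $r_i$ and $\alpha_i\in(-1,1)$. So a reset of group $i$ multiplies $r_i$ states by $\alpha_i$. The instants in each $\mathcal T_i$ are at least $\delta>0$ apart, and simultaneous resets are applied in succession. The BLS has transfer function $G(s)=C(sI-A)^{-1}B+D$. System (2) may be a single element or an entire closed loop.

Group $i$ can reset only when $(x,u)$ belongs to a jump set $\mathcal J_i$. We assume throughout that shrinking the reset states preserves this set:
$$(x,u)\in\mathcal J_i\ \Longrightarrow\ (x-tE_ix,u)\in\mathcal J_i\quad\text{for }0\le t<1.\tag{3}$$
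This holds if $\mathcal J_i$ is the whole space, which permits any reset law. It also holds for zero crossings of a signal without direct feedthrough from the reset states [18], and for the condition that a reset state and such a signal have opposite signs [19].

**Definition 1.** The *reset strength* of (2) is
$$\beta=\sum_i r_i\beta_i,\qquad\beta_i=\frac{1-\alpha_i}{1+\alpha_i}.$$

When all resets are to zero, $\beta$ counts the reset states.

**Definition 2.** System (2) is *certified* if $A$ is Hurwitz and some $V(x)=x^\top Px$ with $P\succeq0$ satisfies
$$2x^\top P(Ax+Bu)\le u^2-y^2\ \text{ for all }(x,u),\qquad V(R_ix)\le V(x)\ \text{ on }\mathcal J_i.\tag{4}$$
It is *certified at level $\gamma$* if this holds with $y/\gamma$ in place of $y$.

Conditions (4) place the hard SG in the unit disk, and they are the type of certificate used in [13]. For a single group with $R=\alpha I$, the second condition holds automatically.

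### B. The constraint

Apply $u=\cos\omega t$ to a certified system and take any solution. By (4), there are sequences $T\to\infty$ along which the limits
$$F=\lim\frac2T\int_0^Ty\,e^{-j\omega t}dt,\qquad|F|^2+\kappa^2=\lim\frac2T\int_0^Ty^2dt$$
exist, with $\kappa\ge0$. We call any such $F$ a *first harmonic* at $\omega$. In a periodic steady state, $F$ is the describing function and $\kappa^2$ is the sum of the squared higher harmonics. The *reset rate is at most $\lambda$* if $\limsup_{T\to\infty}\#(\mathcal T_i\cap[0,T])/T\le\lambda$ for every $i$.

**Theorem 1.** *For a certified system of strength $\beta$, there is a continuous function $\mu\ge0$ with*
$$\int_0^\infty\mu(\omega)\,d\omega\le2\pi\beta\tag{5}$$
*such that every solution with input $\cos\omega t$ and reset rate at most $\lambda$ satisfies*
$$|(1+\sigma)F-G(j\omega)|^2+\sigma(1+\sigma)\kappa^2\le\sigma^2,\qquad\sigma=\lambda\mu(\omega).\tag{6}$$
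*In particular, let $F(\omega)$ be a measurable family of first harmonics with reset rates at most $N\omega/\pi$, that is, $N$ resets per half-period. Then*
$$\boxed{\ \int_0^\infty\varphi\big(F(\omega),G(j\omega)\big)\,\frac{d\omega}{\omega}\le2N\beta\ }\tag{7}$$

The proof is in Appendix A.

**Corollary 1.** *Suppose that the system is certified at level $\gamma$, with first harmonics and reset rates as in (7). Then, for $0<\omega_1<\omega_2$,*
$$\int_0^\infty|F-G|\,\frac{d\omega}\omega\le4N\beta\gamma,\qquad\left|\int_{\omega_1}^{\omega_2}\operatorname{Im}F\,\frac{d\omega}\omega\right|\le(\pi+4N\beta)\gamma.\tag{8}$$
*If the channel is the sensitivity of a loop whose plant has real zeros $z_1,\dots,z_m>0$, then*
$$\sum_k\left|1-\int_0^\infty p_k\operatorname{Re}F\,\frac{d\omega}\omega\right|\le4N\beta\gamma\,\sup_\omega\sum_kp_k(\omega),\qquad p_k(\omega)=\frac2\pi\frac{z_k\omega}{z_k^2+\omega^2}.\tag{9}$$

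*Proof.* The first bound follows from (7) and $|F-G|\le2\gamma\varphi(F/\gamma,G/\gamma)$. Cauchy's theorem for $G(s)/s$ on a quarter annulus gives
$$\int_{\omega_1}^{\omega_2}\operatorname{Im}G(j\omega)\frac{d\omega}\omega=\int_0^{\pi/2}\operatorname{Re}\big[G(\omega_2e^{j\theta})-G(\omega_1e^{j\theta})\big]d\theta .$$
This has modulus at most $\pi\|G\|_\infty\le\pi\gamma$, which proves the second bound. For (9), combine the first bound with Poisson's formula $1=G(z_k)=\int_0^\infty p_k\operatorname{Re}G\,d\omega/\omega$. ∎

We add four remarks.

1. By (6), $F=(G+\sigma E)/(1+\sigma)$ for some $E$ in the unit disk. Resets pull the base linear response toward a point of the certified disk, and (5) limits the total pull over all frequencies. Harmonics make the constraint tighter.
2. The constant 2 in (7) cannot be lowered, even for one reset state and $N=1$. This is shown after Lemma 1 in Appendix B.
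3. Time regularization alone gives $\lambda\le1/\delta$. Hence $\int_0^\infty\varphi\,d\omega\le2\pi\beta/\delta$ without any further assumption on the rate.
4. As a function of $\ln\omega$, each $p_k$ is unimodal with peak $1/\pi$ and integral one. For zeros at least a decade apart, the right side of (9) is therefore at most $4N\beta\gamma(1/\pi+1/\ln10)\le3.1N\beta\gamma$. Only $O(N\beta\gamma)$ such zeros can have their Poisson constraints substantially relaxed.

## IV. Realizability and design

### A. A converse

A *zero-crossing system* is a system (2) in which group $i$ resets at the instants
$$t_{k+1}=\min\{t\ge t_k+\delta:\ (\Psi_iu)(t)=0\},$$
where the shaping filters $\Psi_i$ are stable and nonzero. For these systems we take $\mathcal J_i$ to be the whole space, so a certificate is valid for all reset instants. Under a sinusoidal input, the reset rate is at most $\omega/\pi$ except at finitely many $\omega$.

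Such a system *realizes $F$ within $\varepsilon$* if
$$\|y-F(\omega)\cdot u\|_{\rm av}\le\varepsilon\|u\|_{\rm av}$$
for every $\omega>0$, every sinusoid $u$ of that frequency, and every initial state. This bounds both the error in the first harmonic and all higher harmonics.

Let $G$ be stable with $\|G\|_\infty<1$. A *target* for $G$ is a continuous function $F$ from $(0,\infty)$ to the open unit disk that equals $G(j\omega)$ outside a compact interval $I\subset(0,\infty)$. No analyticity is required. We abbreviate $\rho=\rho(F(\omega),G(j\omega))$, and similarly for $\varphi$.

**Theorem 2.** *Let $F$ be a target for $G$. Divide $I$ into intervals $I_1,\dots,I_n$, each with endpoint ratio below 3, and choose*
$$\beta_i>\frac12\int_{I_i}\frac{\rho}{1-\rho}\frac{d\omega}\omega.\tag{10}$$
*For every $\varepsilon>0$, there is a certified zero-crossing system with base linear transfer function $G$ that realizes $F$ within $\varepsilon$. It has $2n$ reset states, two of strength $\beta_i$ for each $i$.*

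The proof is in Appendix B.

### B. The least reset strength

Let $\beta_*(F,G)$ be the infimum of all $\beta$ with the following property: for every $\varepsilon>0$, some certified zero-crossing system with base linear transfer function $G$ and strength at most $\beta$ realizes $F$ within $\varepsilon$.

**Theorem 3.** *For every target $F$ for $G$,*
$$\frac12\int_0^\infty\varphi\,\frac{d\omega}\omega\ \le\ \beta_*(F,G)\ \le\ \int_0^\infty\frac\rho{1-\rho}\frac{d\omega}\omega\ \le\ \frac1{1-\|G\|_\infty}\int_0^\infty\varphi\,\frac{d\omega}\omega.\tag{11}$$
*If $G=0$ and $F(\omega)=|F(\omega)|e^{j\omega\tau}$ with $\tau\ge0$, then*
$$\beta_*(F,0)=\int_0^\infty\frac{|F|}{1-|F|}\frac{d\omega}\omega.\tag{12}$$

The proof is in Appendix C. Up to the factor $2/(1-\|G\|_\infty)$ in strength, (7) is thus the only constraint on realizing a target.

### C. Design in a feedback loop

Consider the loop $e=w-\mathcal Pu_c$, in which a controller maps $e$ to $u_c$.

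**Corollary 2.** *Let the plant $\mathcal P$ be stable and strictly proper, with $\mathcal P(j\omega)\ne0$ on $I$. Let $S_0$ be the sensitivity under a stabilizing LTI controller, with $\|S_0\|_\infty<\gamma$, and let $S/\gamma$ be a target for $S_0/\gamma$. Then the system of Theorem 2 can be chosen as the closed loop from $w$ to $e/\gamma$ under a reset controller.*

The proof is at the end of Appendix B. It gives the following procedure.

**Step 1:** Design an LTI loop with $\|S_0\|_\infty<\gamma$.

**Step 2:** Choose the desired sensitivity $S$ on a band, without regard to analyticity, and compute the reset strengths from (10).

**Step 3:** Construct two reset cells for each subinterval, as in Lemma 1.

The controller reconstructs $w$ with a plant model and drives its shaping filters with that signal. The number of states that are not reset may grow as $\varepsilon$ decreases.

## V. Example

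First consider $\dot x=-x+\sqrt2u$, $y=\sqrt2x-u$, with $x^+=\alpha x$ at the zero crossings of $u$. Here $G=(1-s)/(1+s)$, and $V=x^2$ satisfies $\dot V=u^2-y^2$. Appendix A gives $\mu=4\beta/(1+\omega^2)$, so (5) is an equality. In the steady state with one reset per half-period, (6) is an equality too, and it reads
$$\frac{|F-G|^2}{1-|F|^2-\kappa^2}=\frac4\pi\,\frac{1-\alpha}{1+\alpha}\,\frac{\omega}{1+\omega^2}.$$

Next consider the goal of [9]: unit gain and a constant phase lead $\vartheta\in(0,\pi)$ over a band with endpoint ratio $\Lambda$. Suppose that zero-crossing systems of strength $\beta$, certified at level $\gamma>1$, approximate this response arbitrarily well. By (8), whatever their base linear systems,
$$(\pi+4\beta)\gamma\ge\sin\vartheta\,\ln\Lambda .$$
Conversely, apply Theorem 2 with $G=0$ and a target that tapers to zero just outside the band. Every $\beta>\ln\Lambda/(\gamma-1)$ then suffices.

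For $\gamma=2$, condition (10) allows $\beta_i=1$. The least number $r$ of states reset to zero therefore satisfies
$$\frac{\sin\vartheta\,\ln\Lambda-2\pi}{8}\le r\le2\lfloor\log_3\Lambda\rfloor+2 .$$
At this certified gain, broadband phase lead needs a number of reset states proportional to the number of decades, and such a number suffices.

## VI. Conclusions

A quadratic certificate for the scaled graph of a reset system also limits how far the frequency response can depart from the base linear one. For the scalar channels and reset laws considered here, the limit is an integral over logarithmic frequency, proportional to the reset strength. A construction attains it up to an explicit factor, and is exactly optimal for the targets in (12). We have not determined $\beta_*$ exactly for general targets. Nor have we proved a converse for loops that reset on the feedback error itself, to which Theorem 1 does apply.

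## Appendix A: Proof of Theorem 1

**Lossless completion.** By (4), the form $u^2-y^2-2x^\top P(Ax+Bu)$ equals $|y_2|^2$ for some $y_2=C_2x+D_2u$. Write $\hat y=(y,y_2)=\hat Cx+\hat Du$. Then $\dot V=u^2-|\hat y|^2$ along flows, that is,
$$A^\top P+PA=-\hat C^\top\hat C,\qquad PB=-\hat C^\top\hat D,\qquad\hat D^\top\hat D=1 .$$
Put $\hat H=\hat C(j\omega I-A)^{-1}$ and $\hat G=\hat HB+\hat D$. Substitution and Parseval's identity give, for every real vector $g$,
$$|\hat G|=1,\qquad\hat H^*\hat G=P(j\omega I-A)^{-1}B,\qquad\frac1\pi\int_0^\infty|\hat Hg|^2d\omega=V(g).\tag{13}$$
In particular, $\hat H$ vanishes on $\ker P$.

**Loss at a reset.** At a reset of group $i$, write $x=x_0+x_1$ with $x_1=E_ix$. By (3) and (4),
$$2t(1-\alpha_i)x_0^\top Px_1+t^2(1-\alpha_i^2)V(x_1)\ge0\qquad(0<t\le1).$$
Letting $t\downarrow0$ shows that $x_0^\top Px_1\ge0$. The loss $\ell=V(x)-V(x^+)$ and the jump $\Delta x=-(1-\alpha_i)x_1$ therefore satisfy
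$$\ell\ge(1-\alpha_i^2)V(x_1)=V(\Delta x)/\beta_i .$$

Choose a $P$-orthonormal basis of the range of $E_i$ modulo $\ker P$, and multiply it by $\sqrt{\beta_i}$ to obtain vectors $g_{il}$. Then $\sum_{i,l}V(g_{il})\le\beta$. Modulo $\ker P$, each jump of group $i$ has the form $\sum_lc_lg_{il}$ with $\sum_lc_l^2\le\ell$.

For a complex matrix $X$, possibly depending on $\omega$, define
$$\mu_X(\omega)=2\sum_{i,l}|X\hat Hg_{il}|^2 .$$
Let $\mu$ be this function when $X$ is the identity. Then (13) proves (5).

**First harmonic.** Pass to a subsequence along which $\frac2T\int_0^T\hat ye^{-j\omega t}dt$ converges to a vector $\hat F$. Its first entry is $F$. Integration by parts in (2) gives
$$\frac2T\int_0^T\hat ye^{-j\omega t}dt=\hat G+\frac2T\sum_{t_k<T}\hat H\Delta x_k\,e^{-j\omega t_k}+o(1).$$
The boundary term vanishes in the limit because $V(x(T))=O(T)$ and $\hat H$ vanishes on $\ker P$. Two applications of the Cauchy–Schwarz inequality give
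$$\Big|\sum_{t_k<T}X\hat H\Delta x_ke^{-j\omega t_k}\Big|^2\le\Big(\frac{\lambda\mu_XT}2+o(T)\Big)\sum_{t_k<T}\ell_k .$$
The energy balance and Bessel's inequality give
$$\sum_{t_k<T}\ell_k\le V(x(0))+\int_0^T(u^2-|\hat y|^2)dt\le\frac T2\big(1-|\hat F|^2-\kappa^2\big)+o(T).$$
Consequently,
$$|X(\hat F-\hat G)|^2\le\lambda\mu_X\big(1-|\hat F|^2-\kappa^2\big).\tag{14}$$

Since $|\hat G|=1$, every $\sigma\ge0$ satisfies
$$|(1+\sigma)\hat F-\hat G|^2-\sigma^2=(1+\sigma)\big[|\hat F-\hat G|^2-\sigma(1-|\hat F|^2)\big].\tag{15}$$
For $\sigma=\lambda\mu$, inequality (14) bounds the right side by $-\sigma(1+\sigma)\kappa^2$. Keeping only the first entry of the vector on the left proves (6). Hence $\varphi\le\lambda\mu$, and integration proves (7). ∎

## Appendix B: Proof of Theorem 2

Call a system *strictly certified* if a positive definite quadratic form $V$ satisfies $\dot V\le|u|^2-|y|^2-\nu V$ for some $\nu>0$, and no reset increases $V$ at any state. Adding storage functions shows that cascades and block-diagonal combinations preserve this property. For fixed reset instants, such a system is linear, forgets its initial state exponentially, and has gain at most one in $\|\cdot\|_{\rm av}$.

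We first treat a single band.

**Lemma 1.** *Let $J\subset(0,\infty)$ be a compact interval with endpoint ratio below 3. Let $f,\Gamma:J\to\mathbb C$ be continuous, with $|f|<1$ and $\Gamma$ nowhere zero. Suppose that*
$$2\beta_0>\int_J\frac{|f|}{1-|f|}\frac{d\omega}\omega,\qquad 0<\delta<\frac{\pi}{\max J},\qquad\eta>0 .$$
*There are stable filters $\Psi_\pm$ and a strictly certified system $Z$, with zero base linear transfer function and two reset states of strength $\beta_0$, having the following property. If $u$ is a sinusoid of frequency $\omega\in J$, the resets occur at the zeros of $\Psi_\pm u$, and $r=\Gamma(\omega)\cdot u$, then*
$$\|Zr-f(\omega)\cdot r\|_{\rm av}\le\eta\|r\|_{\rm av}.$$

*Proof.* After an arbitrarily small perturbation, we may assume that $f$ has no zeros. Put $\sigma=|f|/(1-|f|)$.

*The cell.* Choose a continuous $\chi_0\ge0$ with compact support in $(0,3\min J)$, with integral $2\beta_0$, and equal to $\sigma/\omega$ on $J$. By Weierstrass' theorem in the variable $1/(1+\omega^2)$, there is a positive even rational $\chi$ with $\sup_{\omega\ge0}(1+\omega^2)|\chi-\chi_0|$ as small as desired. Rescale it so that $\int_0^\infty\chi\,d\omega=2\beta_0$.

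Let $H$ be a stable spectral factor with $|H(j\omega)|^2=\pi\chi(\omega)/(2\beta_0)$. It is strictly proper and has $H_2$ norm one. Take a minimal realization $H(s)=C(sI-A)^{-1}g$ whose observability Gramian is the identity. Then $A+A^\top=-C^\top C$ and $|g|=1$. After an orthogonal change of coordinates, $g$ is a coordinate vector. Define the cell
$$\dot x=(A-\nu I)x-C^\top r,\qquad\xi=Cx+r,\qquad x^+=x-(1-\alpha)gg^\top x,$$
with $\alpha=(1-\beta_0)/(1+\beta_0)$. Along flows, $\frac d{dt}|x|^2=r^2-\xi^2-2\nu|x|^2$. The cell is thus strictly certified for $\nu>0$.

*Steady state for $\nu=0$.* The base linear transfer function $G_0$ of the cell is then all-pass. Let $h=\pi/\omega$ and $r=\operatorname{Re}(Ue^{j\omega t})$, and reset at the instants $t_0+lh$. Observability gives $\|e^{Ah}\|<1$, so there is a unique solution with $x(t+h)=-x(t)$. Its jumps are $(-1)^lq\,g$, where $q$ is a real-linear function of $U$. The output harmonics are
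$$Y_1=G_0U+\frac{2q}hH(j\omega)e^{-j\omega t_0},\qquad Y_k=\frac{2q}hH(jk\omega)e^{-jk\omega t_0}\quad(k=3,5,\dots).$$
Put $\sigma_k=(2\beta_0/h)|H(jk\omega)|^2=\omega\chi(k\omega)$ and $\Sigma=\sum_{k\text{ odd}}\sigma_k$. By the choice of $\chi$, both $\sigma_1-\sigma$ and $\Sigma-\sigma_1$ are uniformly as small as desired on $J$.

Each reset dissipates $q^2/\beta_0$, so $|U|^2-\sum_k|Y_k|^2=2q^2/(\beta_0h)$. With $H=H(j\omega)$, this reads
$$q\Big[(1+\Sigma)q+2\beta_0\operatorname{Re}\big(\overline{G_0U}He^{-j\omega t_0}\big)\Big]=0 .$$
Both factors are real-linear in $U$, so one of them vanishes identically.

Suppose that $q\equiv0$. Then the base linear steady state satisfies $g^\top x(t_0)=0$ for every $U$, so $g^\top WC^\top=0$, where $W=(j\omega I-A)^{-1}$. However,
$$WC^\top CW^*=W+W^*=W^*C^\top CW$$
shows that $|g^\top WC^\top|=|H|>0$. Hence the second factor vanishes, and
$$Y_1=G_0U-\frac{\sigma_1}{1+\Sigma}\Big(G_0U+\frac H{\bar H}e^{-2j\omega t_0}\,\overline{G_0U}\Big),\qquad\sum_{k\ge3}|Y_k|^2\le(\Sigma-\sigma_1)|U|^2.\tag{16}$$
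The last bound uses $4\sigma_1\le(1+\Sigma)^2$.

*Two cells in quadrature.* Drive two copies of the cell with $r$, and let $Z$ have output $(\xi_+-\xi_-)/2$. Its base linear transfer function is zero. For $\nu>0$, it is strictly certified by $(|x_+|^2+|x_-|^2)/2$.

For $\psi\in\mathbb C$ with $|\psi|=1$, reset the two cells at the zeros of $\psi\cdot u$ and $(j\psi)\cdot u$. If $u$ has complex amplitude $U_0$, then $e^{-2j\omega t_0}=\mp\psi^2U_0/\bar U_0$ for the respective cells, and $U=\Gamma U_0$. By (16), the first harmonic of $Zr$ for $\nu=0$ is
$$\frac{\sigma_1}{1+\Sigma}\left(\psi^2\,\frac{H\bar G_0\bar\Gamma}{\bar H\Gamma}\right)U .$$
Choose $\psi$ continuously on $J$ so that the factor in parentheses equals $f/|f|$. The number $\sigma_1/(1+\Sigma)$ is close to $\sigma/(1+\sigma)=|f|$, and the harmonics are small. A sufficiently accurate $\chi$ therefore makes the relative error smaller than $\eta/2$.

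*Shaping filters.* Stable transfer functions are dense in the continuous complex functions on $jJ$. Indeed, $s\mapsto1/(s+1)$ maps $\pm jJ$ to two disjoint arcs with connected complement. Mergelyan's theorem gives polynomial approximants on these arcs, and symmetrization makes their coefficients real. Choose stable $\Psi_+$ and $\Psi_-$ close to $\psi$ and $j\psi$.

The steady-state output is continuous in mean square with respect to $(\nu,\omega,t_0)$. By compactness, the relative error stays below $\eta$ for small $\nu>0$ and accurate $\Psi_\pm$.

Finally, the transients of $\Psi_\pm u$ decay together with their derivatives. The late zeros are thus simple and converge to a periodic grid, and each causes a reset because $\delta<h$. The state map from one reset to the next is a strict contraction that depends continuously on the two instants. The actual output therefore differs from the steady state by a signal with $\|\cdot\|_{\rm av}=0$. ∎

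**Sharpness of (7).** Take one cell with $\nu=0$, which is certified, and choose $t_0$ so that $q\ne0$. Its energy balance gives $|F-G_0|^2=\sigma_1(1-|F|^2-\kappa^2)$, and the formulas for $Y_k$ give $\kappa^2=|F-G_0|^2(\Sigma-\sigma_1)/\sigma_1$. By (15),
$$\varphi(F,G_0)=\frac{|F-G_0|^2}{1-|F|^2}=\frac{\sigma_1}{1+\Sigma-\sigma_1}.$$
This is arbitrarily close to $\sigma$ on $J$, and $\int_J\sigma\,d\omega/\omega$ can be chosen arbitrarily close to $2\beta_0$.

We now prove Theorem 2.

**Removing the base linear response.** Fix $c<1$ larger than $\|G\|_\infty$ and $\sup|F|$. Let $a$ be a stable spectral factor of $c^2-|G|^2$. Choose a stable all-pass function $\Theta$ that makes
$$d(s)=-\Theta(s)G(-s)\frac{a(s)}{a(-s)}$$
stable, and put $b=\Theta a$. The two-port
$$y=Gu+a\xi,\qquad r=bu+d\xi\tag{17}$$
is $c$ times a unitary matrix at each frequency. Also, $\|d\|_\infty=\|G\|_\infty$.

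Define $f=(F-G)/(ab+d(F-G))$. Its denominator equals $\Theta(a/\bar a)(c^2-\bar GF)$, so
$$|f|=\frac{|F-G|}{|c^2-\bar GF|},\qquad F=G+\frac{abf}{1-df}.$$
Thus $f$ is continuous and vanishes outside $I$, and $|f|\to\rho$ uniformly as $c\uparrow1$. Choose $c$ so that $\sup|f|<1$ and (10) holds with $|f|$ in place of $\rho$.

**Joining the bands.** Enlarge each $I_i$ slightly on both sides to an interval $J_i$, preserving (10) and the bound on the endpoint ratio. Given $\eta>0$, choose stable filters $\Phi_i$ without imaginary-axis zeros such that
$$\sup_\omega\sum_i|\Phi_i|^2<1,\qquad\sum_i|\Phi_i|^2\ge1-\eta\ \text{ on }I,\qquad|\Phi_i|\le\frac\eta{\sqrt n}\ \text{ off }J_i .$$
They are obtained by approximating a slightly reduced partition of unity by positive even rational functions, and taking spectral factors.

Fix $\delta<\pi/\max\bigcup_iJ_i$. Apply Lemma 1 on $J_i$ with strength $\beta_i$ and
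$$f_i=f\,\bar\Phi_i/\Phi_i,\qquad\Gamma_i=\Phi_ib/(1-df).$$
This gives systems $Z_i$. Set $Z=\sum_i\Phi_iZ_i\Phi_i$. It is the cascade of a column of filters, $\operatorname{diag}(Z_i)$, and a row of filters, so it is strictly certified. Its base linear transfer function is zero.

Close (17) with $\xi=Zr$. There is no algebraic loop, and the base linear transfer function from $u$ to $y$ is $G$. Adding the storage functions of $Z$ and (17) shows that the result is strictly certified.

**Accuracy.** Let $u$ be a unit sinusoid of frequency $\omega$. The reset instants do not depend on the signals in the loop, so the loop is linear once they are fixed. Put $r^\circ=\frac b{1-df}\cdot u$ and $\xi^\circ=f\cdot r^\circ$. Then $r^\circ=b\cdot u+d\cdot\xi^\circ$.

The difference $Zr^\circ-\xi^\circ$ has three parts, bounded relative to $\|r^\circ\|_{\rm av}$ as follows.

- The channels with $\omega\in J_i$ contribute at most $\eta$ in total, by Lemma 1.
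- The other channels contribute at most $2\eta$ in total, whatever their reset instants.
- The difference between $\sum_i\Phi_if_i\Phi_i=f\sum_i|\Phi_i|^2$ and $f$ is at most $\eta$.

Since $Z$ has gain at most one,
$$\|\xi-\xi^\circ\|_{\rm av}\le\|d\|_\infty\|\xi-\xi^\circ\|_{\rm av}+\frac{4\eta}{1-\|d\|_\infty}.$$
The left side is finite by strict certification. It follows that $\|y-F(\omega)\cdot u\|_{\rm av}\le4\eta/(1-\|G\|_\infty)^2$, which is below $\varepsilon$ for small $\eta$. ∎

**Proof of Corollary 2.** Write $S_0=1-\mathcal PQ_0$ with $Q_0$ stable, and take $G=S_0/\gamma$ and $F=S/\gamma$. Let $O$ be a stable and stably invertible spectral factor of $|\mathcal P|^2+\eta_0$, and put $L=\mathcal P/O$. Then $\|L\|_\infty<1$, and $|L|\to1$ uniformly on $I$ as $\eta_0\downarrow0$.

In (17), replace $\xi$ by $L\xi$, and construct $Z$ for $f/L$, extended by zero outside $I$. For small $\eta_0$, this function has modulus below one and (10) is preserved. The control signal
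$$u_c=Q_0w-\gamma aO^{-1}\xi$$
gives $e/\gamma=Gw+aL\xi$, as required. The controller obtains $w=e+\mathcal Pu_c$ from a plant model, up to an exponentially decaying transient. The LTI part from $(w,\xi)$ to $(e/\gamma,r)$, including plant and model, has a Hurwitz state matrix and norm below one. The certification and accuracy arguments above therefore apply. ∎

## Appendix C: Proof of Theorem 3

**The bounds (11).** Suppose that systems of strength at most $\beta$ realize $F$ within $\varepsilon_k\to0$. Their first harmonics satisfy $|F_k-F|\le\varepsilon_k$. By Theorem 1, $\varphi(F_k,G)\le\omega\mu_k/\pi$ almost everywhere, with $\int_0^\infty\mu_k\,d\omega\le2\pi\beta$. The function $\varphi$ is lower semicontinuous by (1), so Fatou's lemma gives the first inequality. The second follows from Theorem 2.

For the third, fix a frequency with $F\ne G$, and write $F=(G+\varphi E)/(1+\varphi)$ with $|E|=1$. Put $z=1-\bar GE$ and $m=1-|G|^2$. Then
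$$\rho=\frac{\varphi|z|}{|m+\varphi z|},\qquad|m+\varphi z|\ge\varphi|z|+\frac{m\operatorname{Re}z}{|z|}.$$
Using $|z|^2=2\operatorname{Re}z-m$ and $0<\operatorname{Re}z\le1+|G|$, we obtain
$$\frac\rho{1-\rho}\le\frac{\varphi|z|^2}{m\operatorname{Re}z}\le\frac{\varphi(1+|G|)}m=\frac\varphi{1-|G|}.$$

**The equality (12).** Consider any certified system with $G=0$, in the notation of Appendix A. The first coordinate vector $e_1$ and the vector $\hat G$ are orthonormal. We apply (14) with the row vector
$$X=e^{-j\omega\tau}e_1^\top-\hat G^* .$$
For $v=\hat Hg_{il}$, orthonormality gives
$$|Xv|^2\le|v|^2-2\operatorname{Re}\big(e^{-j\omega\tau}K(j\omega)\big),\qquad K(j\omega)=(e_1^\top v)(v^*\hat G).$$
By (13),
$$K(s)=\big[C(sI-A)^{-1}g_{il}\big]\big[g_{il}^\top P(sI-A)^{-1}B\big].$$
This function is stable and $O(|s|^{-2})$. Since $\tau\ge0$, closing the contour in the right half-plane gives $\int_0^\infty\operatorname{Re}(e^{-j\omega\tau}K(j\omega))\,d\omega=0$. Hence
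$$\int_0^\infty\mu_X\,d\omega\le2\pi\beta.\tag{18}$$

Let $p=\operatorname{Re}(e^{-j\omega\tau}e_1^\top\hat F)$ and $t=\operatorname{Re}(\hat G^*\hat F)$, so that $p^2+t^2\le|\hat F|^2\le1$. Inequality (14) yields
$$(1+p-t)^2\le\lambda\mu_X(1-p^2-t^2).$$
If $p>0$, the left side is positive, and so $p^2+t^2<1$. The identity
$$(1-p)(1+p-t)^2-2p(1-p^2-t^2)=(1+p)(t-1+p)^2$$
then shows that $\lambda\mu_X\ge2p/(1-p)$.

Apply this with $\lambda=\omega/\pi$ to systems that realize the target within $\varepsilon_k\to0$. For these systems, $p\to|F(\omega)|$. Fatou's lemma and (18) give
$$\int_0^\infty\frac{|F|}{1-|F|}\frac{d\omega}\omega\le\beta .$$
Since $\rho=|F|$ when $G=0$, this matches the upper bound in (11). ∎
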